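\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}{\operatorname{cl}}

\title{When a bounded section suffices for Pareto solutions\\ of unconstrained polynomial vector optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f\colon\R^n\to\R^m$ be a polynomial map of degree at most $d$. If the problem
$$\mathrm{Min}_{\,\R^m_+}\{f(z)\mid z\in\R^n\}$$
has a Pareto solution, then the image of $f$ has a nonempty bounded section. We determine all triples $(n,m,d)$ for which the converse is true. For quadratic maps it is true exactly when $n\le2$, or $m\le2$, or $n=m=3$. For cubic maps it is true exactly when $n=1$ or $m=1$. We also construct three quadratic objectives, and two cubic objectives, in four variables for which every section is bounded but no weak Pareto solution exists. Thus the Palais--Smale type hypotheses in the existence theorems of Kim, Ph\d{a}m and Tuyen cannot be dropped even in degree two.
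\end{abstract}

\section{Introduction}

This paper concerns the solvability of
\begin{equation}\label{VP}
\mathrm{Min}_{\,\R^m_+}\{f(z)\mid z\in\R^n\}\tag{VP}
\end{equation}
for a polynomial map $f\colon\R^n\to\R^m$. The \emph{section} of $f(\R^n)$ at $\bar t\in\R^m$ is the set $f(\R^n)\cap(\bar t-\R^m_+)$. The section at the value of a Pareto solution is a single point, so a nonempty bounded section is necessary for solvability. We ask when it is sufficient.

For $m=1$ the answer is classical. A polynomial of degree at most three that is bounded from below is quadratic, and it attains its infimum; this is the unconstrained case of the Frank--Wolfe theorem \cite{FW}. The quartic $(z_1z_2-1)^2+z_1^2$ does not attain its infimum.

For $m>1$, H\`a \cite{Ha} and Bao and Mordukhovich \cite{BM} obtained weak Pareto solutions for maps that are bounded from below and satisfy a Palais--Smale type condition. Kim, Ph\d{a}m and Tuyen \cite[Theorem~4.1]{KPT} replaced boundedness from below by the necessary condition above. They showed that \eqref{VP} has a Pareto solution if, for some $\bar t\in f(\R^n)$,
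\begin{itemize}
\item the section at $\bar t$ is bounded, and
\item $f$ is proper at the sublevel $\bar t$ or, equivalently, satisfies the Palais--Smale condition there.
\end{itemize}
Later work treats constrained problems under further hypotheses at infinity \cite{DJWZ,KMPT}, most recently convenience and non-degeneracy with respect to Newton polyhedra \cite{JLP}. For convex polynomials the second hypothesis is superfluous, by the theorem of Belousov and Klatte \cite{BK}.

Non-convex quadratically constrained quadratic programs may have unattained infima \cite{LZ}, and this yields quadratic maps with some unattained Pareto values. It does not settle our question, since a counterexample must leave \emph{every} Pareto value unattained. For instance, the Pareto values of $(z_1^2+z_1z_2,\,z_1^2-z_1z_2)$ fill a line, and exactly one of them is attained. We know of no earlier answer for non-convex quadratic or cubic maps in general.

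\medskip\noindent
\textbf{Contribution.} We find exactly how far the second hypothesis can be removed in terms of the number $n$ of variables, the number $m$ of objectives and a bound $d$ on the degree.

(a) For quadratic maps, a nonempty bounded section implies the existence of a Pareto solution when $m\le2$, when $n\le2$, and in the exceptional case $n=m=3$. The last case is the main part of the proof.

(b) These cases, together with the elementary ones ($n=1$; $d=1$; $m=1$ and $d\le3$), are the only ones in which the implication holds (Theorem~\ref{main}).

(c) For $n\ge4$ the list stays the same if we assume that all sections are bounded, as in \cite[Corollary~4.1]{KPT}, and ask only for a weak Pareto solution (Theorem~\ref{strong}). The quadratic counterexample is $f_i=4\varphi_i-(\varphi_1+\varphi_2+\varphi_3)$, where
$$\varphi=\big(z_2z_3+(z_4-1)^2,\ z_1z_3+z_4^2,\ z_1z_2+(z_4+1)^2\big).$$

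Section~\ref{S2} collects notation and known tools. Section~\ref{S3} proves the existence results. The examples and the classification are in Section~\ref{S4}, and Section~\ref{S5} concludes.

\section{Preliminaries}\label{S2}

For $t,t'\in\R^m$, the relations $t\le t'$ and $t<t'$ are meant in every coordinate. A point $z$ is a \emph{Pareto solution} if no $z'$ satisfies $f(z')\le f(z)$ and $f(z')\ne f(z)$. It is a \emph{weak Pareto solution} if no $z'$ satisfies $f(z')<f(z)$. As in \cite{KPT}, a \emph{Pareto value} is a point $t\in\cl f(\R^n)$ such that $f(z)\le t$ implies $f(z)=t$. ``Quadratic'' means of degree at most two.

\begin{definition}
For $p\in\R^n$ put $S_p:=\{z\mid f(z)\le f(p)\}$. We call $p$ \emph{admissible} if the section $f(S_p)$ is bounded.
\end{definition}

The image has a nonempty bounded section if and only if there is an admissible point. If $p$ is admissible, so is every point of $S_p$.

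We use three elementary facts freely. If some nonempty section is compact, then minimizing $\sum_it_i$ over it gives a Pareto solution. A polynomial map of one variable has closed image. A quadratic function bounded from below on an affine space attains its minimum on an affine subspace, and any local minimizer of a quadratic function is global.

\begin{lemma}[S-lemma]\label{Slemma}
Let $g,h$ be quadratic functions on $\R^n$.
\begin{enumerate}
\item[\rm(i)] {\rm(Yakubovich; see \cite{PT}.)} If $h$ takes a negative value and $g$ is bounded from below on $\{h\le0\}$, then $g+\nu h$ is bounded from below on $\R^n$ for some $\nu\ge0$.
\item[\rm(ii)] {\rm(See \cite{XWS}.)} If $h$ is not affine and takes both signs, and $g$ is bounded from below on $\{h=0\}$, then $g+\nu h$ is bounded from below on $\R^n$ for some $\nu\in\R$.
\end{enumerate}
\end{lemma}

When $n\le m$, the tangency variety of $f$ is all of $\R^n$. The set of tangency values at infinity is then
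$$T_\infty(f)=\{t\in\R^m\mid \exists\{z^k\},\ \|z^k\|\to\infty,\ f(z^k)\to t\}.$$

\begin{lemma}[{\cite[Proposition~3.1]{KPT}}]\label{dim}
The set $T_\infty(f)$ is closed and semi-algebraic, and $\dim T_\infty(f)\le m-1$.
\end{lemma}

We also use the Curve Selection Lemma at infinity and the Monotonicity Lemma of semi-algebraic geometry, as stated in \cite[Section~2]{KPT}.

\section{Existence of Pareto solutions for quadratic maps}\label{S3}

In this section $f$ is quadratic and $Q$ is its homogeneous part of degree two. Suppose that $Q(v)=0$ and $v\ne0$. In linear coordinates $z=(x,y)\in\R^{n-1}\times\R$ with $v=(0,1)$, we have
\begin{equation}\label{ruled}
f(x,y)=h(x)+y\,\ell(x),
\end{equation}
where $h$ is quadratic and $\ell$ is affine. We write $W\subset\R^m$ for the linear span of the values of $\ell$.

\subsection{Two objectives or two variables}

The first statement is a short consequence of the S-lemma, and we claim little novelty for it.

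\begin{proposition}\label{planar}
Let $f\colon\R^n\to\R^m$ be quadratic, with image in an affine subspace of dimension at most two. If $f$ has an admissible point $p$, then \eqref{VP} has a Pareto solution.
\end{proposition}

\begin{proof}
We may assume that $m\ge2$, that $f(p)=0$, and that the image lies in a two-dimensional linear space $E$. If $E\cap\R^m_+=\{0\}$, every point is a Pareto solution. Otherwise choose coordinates on $E$ in which this cone is $\R^2_+$ or $\{0\}\times\R_+$, and write $f=(g_1,g_2)$.

In the first case, $g_2$ is bounded from below on $\{g_1\le0\}$, and $g_1$ is bounded from below on $\{g_2\le0\}$. If $g_1\ge0$ everywhere, a minimizer of $g_2$ on the affine space $\{g_1=0\}$ is a Pareto solution. The case $g_2\ge0$ is symmetric. Otherwise Lemma~\ref{Slemma}(i) gives $\nu,\nu'\ge0$ such that $g_2+\nu g_1$ and $g_1+\nu'g_2$ are bounded from below. Their sum has positive weights, so any minimizer of it is a Pareto solution.

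In the second case, $g_2$ is bounded from below on $\{g_1=0\}$. If $g_1$ is affine or does not change sign, this set is an affine space, and we minimize $g_2$ on it. Otherwise we minimize the function $g_2+\nu g_1$ given by Lemma~\ref{Slemma}(ii).
\end{proof}

\begin{proposition}\label{twovar}
If a quadratic map $f\colon\R^2\to\R^m$ has an admissible point $p$, then \eqref{VP} has a Pareto solution.
\end{proposition}

\begin{proof}
If $Q$ vanishes only at the origin, then $f$ is proper and $f(S_p)$ is compact. So assume \eqref{ruled}, with $x\in\R$. If $W=\{0\}$, the image is again closed.

Let $\dim W=2$, so that $\|\ell\|$ is bounded away from zero. If $h$ is constant modulo $W$, then Proposition~\ref{planar} applies. If not, a bound on $f$ bounds first $x$ and then $y$, so $f$ is proper.

Finally let $\ell(x)=u(x)w$, with $w\neq0$ and $u$ a nonzero affine function. If $w\in\pm\R^m_+$, then $u=0$ on $S_p$, so $f(S_p)$ is a point. Otherwise $w$ has entries of both signs, and every line parallel to $w$ has bounded sections. The set $Y:=h(\R)+\R w$ is closed, and it is the union of $f(\R^2)$ and at most one such line. Its section at $f(p)$ is therefore compact, so $Y$ has a minimal element $h(x^*)+sw$. Since $Y+\R w=Y$, the point $h(x^*)=f(x^*,0)$ is minimal too.
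\end{proof}

\subsection{Tangency values of quadratic maps of $\R^3$}

Jelonek \cite{Jel} showed that the non-properness set of a generically finite real polynomial map is covered by polynomial curves. We need a more explicit description in our special case. Affine coordinates on the target will be denoted by $q=(q_0,q_1,q_2)$.

\begin{lemma}\label{forms}
Let $f\colon\R^3\to\R^3$ be quadratic. Assume that its image lies in no plane, and that $\dim W\ge2$ in every representation \eqref{ruled}. Then each $t\in T_\infty(f)$ lies on a plane $\Pi\subset T_\infty(f)$. Moreover, in suitable affine coordinates on the source and the target, $\Pi=\{q_0=0\}$ and one of the following holds.
\begin{enumerate}
\item[\rm(A)] $f=(g(x),\ x_1y+a(x),\ x_2y+b(x))$, where $g,a,b$ are quadratic and vanish at $0$.
\item[\rm(B)] $f(\R^3)=\{(g(x),\ \eta,\ x_1\eta+k(x))\mid x\in\R^2,\ \eta\in\R\}$, where
$$k=-x_1x_2^2+P(x_1)x_2+R(x_1),\qquad g=\kappa\,(x_1x_2-P(0))+g_0(x_1).$$
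Here $\kappa\in\R$, and $P,R,g_0$ are polynomials with $R(0)=g_0(0)=0$ and $\deg g_0\le2$.
\item[\rm(C)] $f(\R^3)$ contains a dense subset of $\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a sequence tending to infinity along which $f\to t$ and whose directions converge to some $v$. Then $Q(v)=0$. In the coordinates of \eqref{ruled}, along this sequence,
\begin{equation}\label{growth}
y\to+\infty,\qquad \|x\|=o(y),\qquad y\|\ell(x)\|=O(1+\|x\|^2).
\end{equation}
If $\dim W=3$, then $\|\ell(x)\|\ge c(1+\|x\|)$ for some $c>0$, which contradicts \eqref{growth}. So $\dim W=2$. Choose $q_0$ vanishing on $W$. Then $g:=q_0\circ f$ depends only on $x$ and is not constant. Also $\ell=(0,u_1,u_2)$, with linearly independent affine functions $u_1,u_2$. After changing coordinates, $(u_1,u_2)$ is either $(x_1,x_2)$ or $(1,x_1)$.

If $(u_1,u_2)=(x_1,x_2)$, then \eqref{growth} forces $x\to0$. Translating the target gives (A), with $t\in\Pi$. For every $\xi\in\R^2$,
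\begin{equation}\label{limA}
f(\sigma\xi,1/\sigma)\to(0,\xi)\quad\text{as }\sigma\to0,
\end{equation}
so $\Pi\subset T_\infty(f)$.

Now let $f=(g(x),\,y+a(x),\,x_1y+b(x))$. Put $k:=b-x_1a$, so that $q_2=x_1q_1+k(x)$. Along the sequence, $y+a(x)$ is bounded. Together with \eqref{growth}, this gives
\begin{equation}\label{growth2}
|x_2|\to\infty,\qquad x_1=o(|x_2|),\qquad |a(x)|/|x_2|\to\infty .
\end{equation}
Since $g$ stays bounded, it has no term in $x_2^2$. Write $g=(\kappa x_1+\kappa')x_2+g_0(x_1)$. After passing to a subsequence, there are two cases.

\emph{Case 1: $x_1$ converges.} Translating $x_1$ and subtracting a multiple of $q_1$ from $q_2$, we may assume $x_1\to0$. Then $\kappa'=0$. By \eqref{growth2}, the coefficient of $x_2^2$ in $a$ is nonzero, and we make it $1$ by rescaling $(y,q_1,q_2)$. Since $k$ stays bounded, $b$ has no term in $x_2^2$. Thus $k$ has the form in (B), and its boundedness gives $x_1x_2\to P(0)$. Translating $q_0$ and $q_2$ yields (B), with $t\in\Pi$. For $\xi\in\R$ and $x=(\sigma P(0)+\sigma^2\xi,\ 1/\sigma)$, as $\sigma\to0$,
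\begin{equation}\label{limB}
g(x)=\sigma\big(\kappa\xi+g_0'(0)P(0)\big)+O(\sigma^2),\qquad x_1\eta+k(x)\to P'(0)P(0)-\xi .
\end{equation}
Since $\xi$ and $\eta$ are arbitrary, $\Pi\subset T_\infty(f)$.

\emph{Case 2: $|x_1|\to\infty$.} As $g$ is nonconstant and stays bounded, \eqref{growth2} gives $\kappa=0$, $\kappa'\ne0$ and $\deg g_0=2$. Change $q_0$ affinely and replace $x_2$ by a suitable affine function of $(x_1,x_2)$, so that $g=x_2-x_1^2\to0$. The polynomial $k$ is a cubic with no term in $x_2^3$, and $k=O(|x_1|)$ along the sequence. Substitute $x_2=x_1^2+g$ and compare the terms of order $x_1^5,x_1^4,x_1^3,x_1^2$ in turn. We obtain
$$k=(c_1x_2+c_2x_1+c_3)\,g+c_4x_1+c_5 .$$
If $c_1=0$, then $a$ has no terms in $x_2^2$ or $x_1x_2$, so $a=O(|x_2|)$, contrary to \eqref{growth2}. Hence $c_1\neq0$. The preimages of a point $q$ correspond to the real roots $x_1$ of
$$c_1q_0x_1^2+(q_1+c_2q_0+c_4)x_1+c_1q_0^2+c_3q_0+c_5-q_2=0 .$$
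Fix $q_1\ne-c_4$ and $q_2$. For $q_0=0$ there is a root, which gives (C). For small $q_0\ne0$ there are two real roots, and one of them tends to infinity as $q_0\to0$. Since $T_\infty(f)$ is closed, it contains $\Pi$.
\end{proof}

\subsection{Three objectives in three variables}

\begin{theorem}\label{three}
If a quadratic map $f\colon\R^3\to\R^3$ has an admissible point, then \eqref{VP} has a Pareto solution.
\end{theorem}

\begin{proof}
Suppose that there is no Pareto solution. By Proposition~\ref{planar}, the image lies in no plane. Moreover,
\begin{equation}\label{nomin}
\text{no admissible point minimizes }\langle\lambda,f\rangle\text{ on }\R^3\text{ for any }\lambda\in\R^3_+\setminus\{0\}.
\end{equation}
Otherwise Proposition~\ref{planar} would apply to the restriction of $f$ to the affine space of minimizers, and a Pareto solution of this restriction is a Pareto solution of \eqref{VP}.

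\medskip\noindent
\emph{Step 1. No admissible point is a weak Pareto solution.}

Let $p$ be such a point, and translate so that $f(p)=0$. Choose $z\in S_p$ for which $I:=\{i\mid f_i(z)<0\}$ is maximal. Then $I$ has one or two elements. If, say, $I=\{2,3\}$, then $z$ is a local minimizer of $f_1$, contrary to \eqref{nomin}.

So let $I=\{3\}$. By maximality, $F:=(f_1,f_2)$ vanishes on the nonempty set
$$\Sigma:=\{f_1\le0,\ f_2\le0,\ f_3<0\}.$$
The infimum of $f_3$ on $\Sigma$ is finite. It is not attained, because a minimizer would be a Pareto solution. By curve selection, it is approached as $\tau\to0$ along an unbounded semi-algebraic curve $\gamma\colon(0,\epsilon)\to\Sigma$. We claim that, after shrinking $\epsilon$, the map $F$ vanishes on the affine hull $M$ of $\gamma$. The claim gives $\inf_Mf_3=\inf_\Sigma f_3$, and a minimizer of $f_3$ on $M$ then lies in $\Sigma$, a contradiction.

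Every point of $\Sigma$ is a local minimizer of $\max(f_1,f_2)$, so a convex combination of $\nabla f_1$ and $\nabla f_2$ vanishes there. After shrinking $\epsilon$ and possibly swapping $f_1$ and $f_2$, either $DF=0$ along $\gamma$, or
$$\nabla f_1(\gamma(\tau))\ne0,\qquad \nu(\tau)\nabla f_1(\gamma(\tau))+\nabla f_2(\gamma(\tau))=0,$$
where $\nu\ge0$ is constant or strictly monotone.

Let $Q_F$ be the quadratic part of $F$. For $z,z'\in\Sigma$ we have
$$F(z+s(z'-z))=s(s-1)\,Q_F(z'-z).$$
Differentiate at $s=0$ and $s=1$. If $DF=0$ along $\gamma$, or if $\nu$ is injective, we get $Q_F(\gamma(\tau)-\gamma(\tau'))=0$ for all $\tau,\tau'$. By polarization, $F$ is then affine on $M$, so it vanishes on $M$.

Suppose that $\nu$ is constant. Then $G:=\nu f_1+f_2$ and $\nabla G$ vanish on $M$. If $M$ is a line, $F$ has infinitely many zeros on it and the claim holds. Otherwise $G=c\zeta^2$ for some nonconstant affine function $\zeta$ and some $c\in\R$. By \eqref{nomin} we have $c<0$, so $M=\{\zeta=0\}$. A point near $\gamma(\tau)$ with $f_1=0$ has $f_2=c\zeta^2\le0$. It therefore lies in $\Sigma$, and so $\zeta=0$ there. Thus a piece of the smooth surface $\{f_1=0\}$ lies in the plane $M$. Hence $f_1$ vanishes on $M$, and so does $f_2$. This proves the claim.

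\medskip\noindent
\emph{Step 2. In every representation \eqref{ruled}, $\dim W\ge2$.}

Proposition~\ref{twovar} excludes $W=\{0\}$. Suppose that $\ell=u(x)w$ with $u\not\equiv0$ and $w\neq0$, and let $p$ be admissible. If $w\in\pm\R^3_+$, then $S_p\subset\{u=0\}$ has empty interior, contrary to Step~1.

Otherwise there is a linear map $\pi\colon\R^3\to\R^2$ with kernel $\R w$ and $\pi(\R^3_+)=\R^2_+$. If $u(x)\ne0$ and $\pi h(x)\le\pi f(p)$, then the line $h(x)+\R w$ lies in the image and meets $f(S_p)$. By continuity, $\pi h$ is therefore bounded on the open set $\{\pi h<\pi f(p)\}$, which is nonempty by Step~1. So $\pi h$ has an admissible point, and it has a Pareto solution $x^*$ by Proposition~\ref{planar}. Since $\R w\cap\R^3_+=\{0\}$, the point $(x^*,0)$ is a Pareto solution for $f$, a contradiction.

\medskip\noindent
\emph{Step 3. Choice of a plane.}

By Lemmas~\ref{dim} and~\ref{forms}, $T_\infty(f)$ is a finite union of planes $\{\langle\lambda^j,t\rangle=c_j\}$, each of type (A), (B) or (C). For admissible $p$,
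\begin{equation}\label{bdd}
T_\infty(f)\cap\{t<f(p)\}\quad\text{is bounded},
\end{equation}
since this set lies in $\cl f(S_p)$. So no $\lambda^j$ has entries of both signs, and we take $\lambda^j\ge0$.

Put $J(z):=\{j\mid\langle\lambda^j,f(z)\rangle\ge c_j\}$, and choose an admissible $p$ with $J(p)$ minimal. Then $J(z)=J(p)$ for all $z\in S_p$. For such $z$ and $j\in J(p)$ the inequality is strict, since Step~1 provides $z'\in S_p$ with $f(z')<f(z)$.

The set $S_p$ is not compact, so one of the planes, say $\Pi=\{\langle\lambda,t\rangle=c\}$, contains a point $t\le f(p)$. Its index belongs to $J(p)$, and hence $\langle\lambda,f\rangle>c$ on $S_p$. In particular,
$$O:=\Pi\cap\{t<f(p)\}$$
is a nonempty open subset of $\Pi$. By \eqref{bdd}, all entries of $\lambda$ are positive.

From now on we use the coordinates of Lemma~\ref{forms} for $\Pi$, with $q_0$ scaled to equal $\langle\lambda,t\rangle-c$. The symbol $\le$ between vectors still refers to the original order, and $C:=\{\delta\mid\delta\le0\}$. We have three facts.
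\begin{enumerate}
\item[(F1)] The convex set $\Gamma:=\{q\le f(p),\ q_0\le0\}$ does not meet the image.
\item[(F2)] Every nonzero $\delta\in C$ has $\delta_0<0$, and $\|\delta\|\le\mathrm{const}\cdot|\delta_0|$ on $C$.
\item[(F3)] The function $g=q_0\circ f$ is unbounded from below, since a minimizer would be a Pareto solution. It is positive at $p$.
\end{enumerate}
Type (C) contradicts (F1), because $O\subset\Gamma$. For the other two types, fix $\theta\in\Gamma$ with $\theta_0<0$. Note that $\theta+C\subset\Gamma$.

\medskip\noindent
\emph{Step 4. Type {\rm(B)} is impossible.}

For $(\xi,\eta)$ in a nonempty open set, the image points described in \eqref{limB} converge to points of $O$. By (F1), they have $g>0$ for small $\sigma$ of either sign. Hence $\kappa=0$ and $g_0'(0)P(0)=0$. By (F3), $g=g_0(x_1)$ takes both signs, so $g_0'(0)\ne0$ and $P(0)=0$.

Write $P=x_1P_1$ and $R=x_1R_1$, and put $\rho:=P_1^2/4+R_1$. Solving for $x_2$, we see that a point $q$ with $q_0<0$ is in the image if and only if
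\begin{equation}\label{imB}
g_0(s)=q_0\quad\text{and}\quad q_2/s-q_1\le\rho(s)\qquad\text{for some }s\ne0 .
\end{equation}
By (F3) there is $s_0$ with $g_0(s_0)=\theta_0$. Choose $N$ with $N/s_0$ so negative that $q^*:=\theta+(0,-1,N)$ satisfies \eqref{imB}.

Suppose that $\delta\in C$ and that $q^*+\delta$ satisfies \eqref{imB} with some $s$. The point $\theta+\delta$ has the same coordinate $q_0$ and is not in the image. Therefore $1+N/s<0$. So $s$ lies in the compact set $\{|s|\le|N|,\ g_0(s)\le\theta_0\}$, which does not contain $0$. By \eqref{imB} and (F2), the nonempty section at $q^*$ is closed and bounded, a contradiction.

\medskip\noindent
\emph{Step 5. Type {\rm(A)} is impossible.}

By \eqref{limA} and (F1), if $(0,\xi)\in O$ then $g(\sigma\xi)>0$ for small $\sigma\ne0$. Hence $\nabla g(0)=0$, and $g$ is an indefinite quadratic form by (F3). Applying the same linear change to $x$ and to $(q_1,q_2)$, we may assume that $g=x_1x_2$.

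The points with $g<0$ are $x=r(1,-s)$, where $s>0$ and $r\ne0$. As $y$ varies, $f(x,y)$ runs through the line
$$q_0=-sr^2,\qquad sq_1+q_2=s\,a(x)+b(x)=A(s)r^2+B(s)r,$$
where $A$ and $B$ are polynomials and $\deg A\le3$. Put
$$\psi(s):=-\frac{A(s)}{s},\qquad \beta(s):=\frac{B(s)^2}{s},\qquad \mu_s(q):=sq_1+q_2-\psi(s)q_0 .$$
Since $r$ may have either sign, a point $q$ with $q_0<0$ is in the image if and only if
\begin{equation}\label{imA}
\mu_s(q)^2=\beta(s)|q_0|\qquad\text{for some }s>0 .
\end{equation}

By (F1), the function $\mu_s(q)^2-\beta(s)|q_0|$ has no zero on the connected set $\{q\in\Gamma,\ q_0<0,\ s>0\}$. It is positive far along any ray $\theta+\R_+\delta$ with $\delta\in C$ and $\mu_s(\delta)\ne0$. So it is positive on the whole set, and $\mu_s(q)$ has constant sign there. Replacing $(y,q_1,q_2)$ by its negative if necessary, we get
$$\mu_s(\theta)+\tau\mu_s(\delta)>\sqrt{\beta(s)\,(|\theta_0|+\tau|\delta_0|)}\qquad(s>0,\ \tau\ge0,\ \delta\in C).$$
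Drop $|\theta_0|$ and regard the result as a quadratic inequality in $\sqrt\tau$. This gives
\begin{equation}\label{disc}
\mu_s(\delta)\ge0,\qquad \beta(s)|\delta_0|\le4\mu_s(\theta)\mu_s(\delta)\qquad(s>0,\ \delta\in C).
\end{equation}

Up to an affine function of $s$, we have $\psi(s)=\alpha/s+\alpha's^2$. Since $\mu_s(\theta)>0$ for all $s>0$, both $\alpha$ and $\alpha'$ are nonnegative. Thus $\psi$ is convex. For each $s_0>0$, there is a vector $\omega=\omega(s_0)$ with $\omega_0=-1$ and
$$\mu_s(\omega)=\psi(s)-\psi(s_0)-\psi'(s_0)(s-s_0)\ge0\qquad(s>0).$$

\emph{Case 1: $B\not\equiv0$.} Choose $s_0$ with $\beta(s_0)>0$. At $q=2\theta+\tau\omega$ we have
$$\mu_{s_0}(q)^2-\beta(s_0)|q_0|=4\mu_{s_0}(\theta)^2-\beta(s_0)(2|\theta_0|+\tau).$$
This is positive at $\tau=0$, so it vanishes for some $\tau>0$. The corresponding point $q^*$ is in the image, and $\mu_s(q^*)\ge2\mu_s(\theta)>0$ for all $s>0$.

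Let $\delta\in C$ and suppose that $q^*+\delta$ satisfies \eqref{imA} with some $s$. By \eqref{disc}, $\beta(s)|\delta_0|\le2\mu_s(q^*)\mu_s(\delta)$. Expanding the square in \eqref{imA}, we obtain
$$\beta(s)|\delta_0|\ \le\ 2\mu_s(q^*)\mu_s(\delta)\ \le\ \mu_s(q^*)^2+\mu_s(\delta)^2\ \le\ \beta(s)|q_0^*| .$$
Consequently
$$|\delta_0|\le|q_0^*|\qquad\text{and}\qquad \frac{B(s)^2}{s\,\mu_s(\theta)^2}\ge\frac4{|q^*_0|}.$$
The rational function $B(s)^2/(s\,\mu_s(\theta)^2)$ is bounded by $1/|\theta_0|$ on $(0,\infty)$. It has odd order at $0$ and at $\infty$, so it tends to zero at both ends. Thus $s$ stays in a compact subset of $(0,\infty)$. By \eqref{imA} and (F2), the section at $q^*$ is compact, a contradiction.

\emph{Case 2: $B\equiv0$ and $\alpha>0$.} For each of the three generators $\delta$ of $C$, the function $s\mapsto\mu_s(\delta)$ is nonnegative and strictly convex, so it has at most one zero. Choose $s_0$ different from these zeros. By \eqref{imA}, $\omega$ is in the image. Since $\mu_s(\omega)>0$ for $s\neq s_0$, we have $\mu_s(\omega+\delta)>0$ for all $s>0$ and all nonzero $\delta\in C$. No such point $\omega+\delta$ is in the image. So $\omega$ is the value of a Pareto solution, a contradiction.

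\emph{Case 3: $B\equiv0$ and $\alpha=0$.} Then $b(r,0)=A(0)r^2+B(0)r=0$, so $q^*:=(0,1,0)$ is attained at a point with $x=(1,0)$. For nonzero $\delta\in C$, the point $q^*+\delta$ has $q_0<0$ and $\mu_s(q^*+\delta)\ge s>0$. By \eqref{imA}, it is not in the image. So $q^*$ is the value of a Pareto solution. This contradiction completes the proof.
\end{proof}

\section{Counterexamples and the classification}\label{S4}

We begin with problems whose sections are all bounded. The idea is to make the set of Pareto values the boundary of a polyhedral cone, all of whose faces are approached at infinity.

\begin{lemma}\label{tilt}
Let $\varphi\colon\R^n\to\R^m$ satisfy $\max_i\varphi_i>0$ everywhere, and suppose that $\cl\varphi(\R^n)$ contains the boundary of $-\R^m_+$. Put $f_i:=(m+1)\varphi_i-\sum_j\varphi_j$. Then every section of $f(\R^n)$ is bounded, and \eqref{VP} has no weak Pareto solution.
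\end{lemma}

\begin{proof}
Let $\Phi(t):=\max_it_i+\sum_jt_j$. Since $\sum_jf_j=\sum_j\varphi_j$, we have $f_i+\sum_jf_j=(m+1)\varphi_i$. The hypotheses therefore say that $\Phi>0$ on $f(\R^n)$ and that $\{\Phi=0\}\subset\cl f(\R^n)$.

A point $t$ of the section at $\bar t$ satisfies $t\le\bar t$ and $\sum_jt_j>-\max_i\bar t_i$. So the section is bounded. Given $z$, put $\varepsilon:=\Phi(f(z))/(m+1)>0$. The point $f(z)-\varepsilon(1,\dots,1)$ lies in $\{\Phi=0\}$. Any image point close enough to it is strictly smaller than $f(z)$.
\end{proof}

\begin{example}[$n=4$, $m=3$, $d=2$]\label{ex432}
Let
$$\varphi(z):=\big(z_2z_3+(z_4-1)^2,\ z_1z_3+z_4^2,\ z_1z_2+(z_4+1)^2\big).$$
Suppose that $\varphi(z)\le0$. Then $z_2z_3$, $z_1z_3$ and $z_1z_2$ are nonpositive, while their product is $(z_1z_2z_3)^2$. So one of $z_1,z_2,z_3$ vanishes, and two of these three products vanish. This forces two of the three squares to vanish, which is impossible. Hence $\max_i\varphi_i>0$.

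On the other hand,
$$\varphi(1/\sigma,\ \sigma\xi,\ \sigma\eta,\ 1)\to(0,\ \eta+1,\ \xi+4)\quad\text{as }\sigma\to0 .$$
So the closure of the image contains the first coordinate plane. The other two are obtained in the same way, with $z_4=0$ and $z_4=-1$. Thus Lemma~\ref{tilt} applies.
\end{example}

\begin{example}[$n=4$, $m=2$, $d=3$]\label{ex423}
Let
$$\varphi(z):=\big(z_1(1+z_2^2)+(z_4-1)^2,\ -z_1(1+z_3^2)+(z_4+1)^2\big).$$
If $\varphi(z)\le0$, then $z_1=0$ and $z_4$ equals both $1$ and $-1$. Hence $\max_i\varphi_i>0$. As $\sigma\to0$,
$$\varphi(\sigma^2,0,\xi/\sigma,1)\to(0,4-\xi^2),\qquad \varphi(-\sigma^2,\xi/\sigma,0,-1)\to(4-\xi^2,0).$$
So Lemma~\ref{tilt} applies again.
\end{example}

If only one bounded section is required, fewer variables suffice.

\begin{example}[$n=3$, $m=4$, $d=2$]\label{ex342}
Let
$$f(z):=(z_1^2-z_3,\ z_1z_2,\ z_1z_3,\ -z_1z_2-z_1z_3).$$
From any point we can lower $f_1$ without changing the other components. If $z_1=0$, increase $z_3$. If $z_3<0$, pass to $-z$. If $z_1\ne0$ and $z_3\ge0$, pass to $(z_1/2,2z_2,2z_3)$. So there is no Pareto solution.

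However, $f(z)\le f(1,1,0)$ forces $z_1z_2=1$ and $z_3=0$. The corresponding section is $(0,1]\times\{(1,0,-1)\}$, which is bounded.
\end{example}

\begin{example}[$n=2$, $m=2$, $d=3$]\label{ex223}
Let $f(z):=(z_1^2z_2,\ -z_2-z_1^2z_2)$. A point with $z_2\ge0$ is dominated by $(0,s)$ for large $s$. A point with $z_2<0$ is dominated by $(2z_1,z_2/4)$. So there is no Pareto solution.

If $f(z)\le f(1,-1)=(-1,2)$, then $z_2<0$, and hence $f_1(z)+f_2(z)>0$. So this section is bounded.
\end{example}

We can now state the classification.

\begin{theorem}\label{main}
For positive integers $n,m,d$, the following are equivalent.
\begin{enumerate}
\item[\rm(i)] For every polynomial map $f\colon\R^n\to\R^m$ of degree at most $d$ whose image has a nonempty bounded section, \eqref{VP} has a Pareto solution.
\item[\rm(ii)] One of the following holds:
\begin{itemize}
\item $n=1$ or $d=1$;
\item $d=2$, and $n\le2$ or $m\le2$ or $n=m=3$;
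\item $d=3$ and $m=1$.
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{proof}
(ii)$\Rightarrow$(i): If $n=1$ or $d=1$, the image is closed. The case $d=2$ is covered by Propositions~\ref{planar} and~\ref{twovar} and Theorem~\ref{three}. If $m=1$ and $d=3$, then $f$ is bounded from below, so it is quadratic and attains its infimum.

(i)$\Rightarrow$(ii): A counterexample remains one when we add unused variables or repeat a component. If (ii) fails, then $(n,m,d)$ is coordinatewise at least one of
$$(4,3,2),\qquad(3,4,2),\qquad(2,2,3),\qquad(2,1,4).$$
Counterexamples for these triples are given by Examples~\ref{ex432}, \ref{ex342} and~\ref{ex223} and by the polynomial $(z_1z_2-1)^2+z_1^2$.
\end{proof}

\begin{theorem}\label{strong}
Let $n\ge4$, and suppose that $(n,m,d)$ does not satisfy Theorem~{\rm\ref{main}(ii)}. Then there is a polynomial map $f\colon\R^n\to\R^m$ of degree at most $d$ such that every section of $f(\R^n)$ is bounded and \eqref{VP} has no weak Pareto solution.
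\end{theorem}

\begin{proof}
Use Example~\ref{ex432} if $d=2$, Example~\ref{ex423} if $d=3$, and $(z_1z_2-1)^2+z_1^2$ if $d\ge4$. Adding unused variables and repeating components preserves both properties.
\end{proof}

\begin{remark}
(i) For $d\le3$, no counterexample can be bounded from below. Indeed, $\sum_if_i$ would then be a quadratic function attaining its infimum. So in these degrees a hypothesis at infinity is superfluous under the boundedness assumption of \cite{BM,Ha}. Theorem~\ref{strong} shows that it is needed under the weaker assumption of \cite[Corollary~4.1]{KPT}.

(ii) Theorem~\ref{three} cannot be obtained by checking properness at a sublevel. Take $\varphi=(z_2z_3,z_1z_3,z_1z_2)$ and define $f$ by the formula of Lemma~\ref{tilt}. Then $\Phi\ge0$ on the image, so all sections are bounded. The set $\{\Phi=0\}$ lies in $T_\infty(f)$, so $S_p$ is unbounded when $\Phi(f(p))>0$. When $\Phi(f(p))=0$, a coordinate of $p$ vanishes and the fibre through $p$ is unbounded. Thus $f$ is proper at no sublevel $\bar t\in f(\R^3)$.
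\end{remark}

\section{Conclusions}\label{S5}

We have determined all triples $(n,m,d)$ for which a nonempty bounded section guarantees a Pareto solution of an unconstrained polynomial problem. The minimal triples for which it does not are $(4,3,2)$, $(3,4,2)$, $(2,2,3)$ and $(2,1,4)$. For $n\ge4$, the classification is the same when all sections are assumed bounded. Under that stronger assumption we have not decided two families: quadratic maps with $n=3$ and $m\ge4$, and cubic maps with $n\in\{2,3\}$ and $m\ge2$.

\end{document}
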